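# A SHORT PROOF OF THE EFROMOVICH–LOW THEOREM ON ADAPTIVE ESTIMATION OF A QUADRATIC FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

Efromovich and Low determined the cost of estimating $\int f^2$ in white noise when the smoothness of $f$ is unknown. Their projection estimator has the parametric rate in the regular case. In the irregular case it has the minimax rate outside an explicit set of functions, and on that set it loses a logarithmic factor which no adaptive procedure can avoid.

We give a short proof of this theorem, with the same estimator, thresholds and exceptional set. For every outcome, the error is bounded by the target rate plus multiples of two random variables which do not involve the selected window. One is controlled by a sum of variances and the other by one Gaussian integral. No probability of a wrong selection is estimated. The matching lower bounds and the efficient version of the estimator are included.

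*Key words and phrases.* Quadratic functional, adaptation, Lepskii's method, pathwise inequality.

**1. Introduction.** The minimax theory for the functional $F(f)=\int_0^1f^2(t)\,dt$ is classical. See Bickel and Ritov (1988), Donoho and Nussbaum (1990) and Fan (1991). In the white noise model the data can be written as

$$\eta_j=\theta_j+n^{-1/2}\xi_j,\qquad j=0,1,\dots,\tag{1.1}$$

where the $\theta_j$ are the trigonometric Fourier coefficients of $f$ and the $\xi_j$ are independent standard normal variables. We identify $f$ with $\theta$, so that $F(f)=\sum\theta_j^2$. The parameter space is a hyperrectangle

$$H(\alpha,Q)=\{f:\ |\theta_0|<Q,\ |\theta_j|\le Q\lceil j/2\rceil^{-\alpha}\text{ for }j\ge1\},\qquad \alpha>1/2.$$

Throughout, $n$ is large, $L=\ln n$ and $\|X\|_f=(E_fX^2)^{1/2}$, with the subscript usually omitted. Constants $C$ and asymptotic relations are uniform over $H(\alpha,Q)$.

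The minimax mean-squared error has order

$$R(\alpha)=\begin{cases}n^{-1},&\alpha\ge3/4\quad\text{(the regular case)},\\ n^{-4(2\alpha-1)/(4\alpha-1)},&\alpha<3/4\quad\text{(the irregular case)}.\end{cases}$$

For known $\alpha$ this order is attained by a projection estimator $\hat F(m)=\sum_{j=0}^m(\eta_j^2-n^{-1})$. Put

$$Z(m)=\hat F(m)-E_f\hat F(m),\qquad T(m)=\sum_{j>m}\theta_j^2,\qquad I(a,m)=\sum_{a<j\le m}\theta_j^2.$$

Then $\hat F(m)-F=Z(m)-T(m)$, and direct calculation gives

$$T(m)\le Cm^{1-2\alpha},\qquad \|Z(m)\|^2=\frac{4(F-T(m))}{n}+\frac{2(m+1)}{n^2}.\tag{1.2}$$

Efromovich and Low (1996), cited below as EL, showed that in the irregular case adaptation to $\alpha$ costs the factor

$$B(\alpha)=L^{(4\alpha-2)/(4\alpha-1)}.$$

Their main result, Theorem 3.2 of EL, chooses $m$ by a variant of the method of Lepskii (1990) and also locates the functions at which this factor is lost. The proof is first carried out for finitely many values of $\alpha$ and then transferred to a growing grid. It bounds the probabilities of wrong selections by a two-regime exponential inequality and combines these bounds with higher moments through Hölder's inequality.

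The worst-case rates were later obtained by block thresholding [Gayraud and Tribouley (1999), Johnstone (2001)] and by penalization [Laurent and Massart (2000), Cai and Low (2006)]. For other uses of Lepskii's method see Klemelä (2006), Giné and Nickl (2008) and Mukherjee, Tchetgen Tchetgen and Robins (2015). The simplest of these arguments known to us is that of Laurent and Massart. They prove a $\chi^2$ deviation inequality, derive a general risk bound from it and then specialize that bound. These papers study other estimators, and to our knowledge none contains the assertion of EL about the exceptional set.

We prove the complete theorem from (1.2) and two short lemmas. The idea is that a harmful choice of window forces the noise to be large enough to pay for the harm. Thus the loss can be bounded by the noise before any expectation is taken, and neither tail probabilities nor Hölder's inequality are needed. Remainders of the form "noise minus threshold, positive part" are borrowed from Laurent and Massart (2000) and Goldenshluger and Lepski (2011). What is added here is the pathwise treatment of the EL window, which extends beyond the selected test point, and of the exceptional set.

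Section 2 contains the lower bounds and Section 3 the main theorem. Section 4 treats efficiency and the size of the exceptional set, and shows that the worst-case rates alone need only one of the two lemmas. The remaining proofs are in Section 5.

**2. Lower bounds.** The bound in this section is not new. It combines the random signs of Ingster (1986) with the constrained risk idea of Brown and Low (1996), as in EL and Cai and Low (2006). Its proof needs only the Cauchy–Schwarz inequality and the second moment of a likelihood ratio.

THEOREM 2.1. *Let $\sum\theta_j^4<\infty$ and let $\mathscr K$ consist of all sequences $(\pm\theta_0,\pm\theta_1,\dots)$. Let $G$ be a real functional which is constant on $\mathscr K$ and vanishes at $0$. Every estimator $\hat G$ satisfies*

$$\sup_{\vartheta\in\mathscr K}\|\hat G-G(\vartheta)\|_\vartheta\ \ge\ |G(\theta)|-\exp\Big\{\frac{n^2}{4}\sum\theta_j^4\Big\}\|\hat G\|_0.\tag{2.1}$$

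For $\alpha<3/4$ define $x_\alpha=n^{2/(4\alpha-1)}$ and $x_\alpha^*=(n^2/L)^{1/(4\alpha-1)}$. These numbers solve the balance equations

$$x_\alpha^{2-4\alpha}=\frac{x_\alpha}{n^2}=R(\alpha),\qquad (x_\alpha^*)^{2-4\alpha}=\frac{Lx_\alpha^*}{n^2}=R(\alpha)B(\alpha).\tag{2.2}$$

For $0<c<Q$ and $x\ge1$, let $\mathscr K(c,x)$ be the set of sequences with $\theta_j=\pm cx^{-\alpha}$ for $0\le j\le x$ and $\theta_j=0$ otherwise. It lies in $H(\alpha,Q)$, and on it

$$c^2x^{1-2\alpha}\le F\le2c^2x^{1-2\alpha},\qquad \sum\theta_j^4\le2c^4x^{1-4\alpha}.$$

Write $r(f)=\|\hat F_n-F(f)\|_f$ for an arbitrary estimator $\hat F_n$. By (2.1) and (2.2),

$$\max_{\mathscr K(c,x_\alpha)}r\ \ge\ c^2\sqrt{R(\alpha)}-e^{c^4/2}\,r(0),\tag{2.3}$$

$$\max_{\mathscr K(c,x_\alpha^*)}r\ \ge\ c^2\sqrt{R(\alpha)B(\alpha)}-n^{c^4/2}\,r(0).\tag{2.4}$$

COROLLARY 2.1. *Let $1/2<\alpha<3/4$ and $\beta>\alpha$. Suppose that $r^2(0)=O(R(\beta))$, as is the case if $\hat F_n$ is rate optimal over $H(\beta,Q)$. Then for every sufficiently small $c>0$,*

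$$\max_{\mathscr K(c,x_\alpha^*)}r^2\ \ge\ (c^4-o(1))\,R(\alpha)B(\alpha).$$

Indeed, $R(\beta)=n^{-\delta}R(\alpha)$ for some $\delta>0$. If $c^4\le\delta$, the last term of (2.4) is $O(\sqrt{R(\alpha)})$, while $B(\alpha)\to\infty$.

**3. The adaptive projection estimator.** We now recall the procedure of EL. Fix an integer $d>2$. Put $J_k=d^{k-1}n$ for $1\le k\le N$, where $N$ is the largest index with $J_N\le n^{2-2/\ln L}$. The test points and thresholds are

$$m_k=\lfloor J_k^{\rho}\rfloor,\quad \rho=1-\frac{\ln L}{2L},\qquad \tau_k=\tau(m_k),\quad \tau(m)=\frac{\sqrt{6Lm}}{n}.$$

The exponent is such that $x_\alpha^\rho=x_\alpha^*$. Let $k^*$ be the largest $k$ with $m_k\le n$. An index $k\in\{k^*,\dots,N\}$ is *accepted* if

$$|\hat F(m_l)-\hat F(m_k)|\le\tau_l\qquad\text{for all }k<l\le N.\tag{3.1}$$

Let $\hat k$ be the smallest accepted index. The available windows are $w_{k^*}=n$ and $w_k=J_k$ for $k>k^*$. The estimator is $\hat F(\hat J)$ with $\hat J=w_{\hat k}$.

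For $\alpha<3/4$ define $\kappa$ by $J_\kappa\le x_\alpha<J_{\kappa+1}$. Given any constant $C_0>0$ and any bounded sequence of integers $t=t_n\ge0$, the exceptional set is

$$\mathscr R=\Big\{f:\ I^2(n,J_\kappa)\ge C_0R(\alpha),\quad I^2(m_{\kappa-t},m_\kappa)\le\tfrac43\tau_\kappa^2\Big\}.\tag{3.2}$$

THEOREM 3.1 (Theorem 3.2 of EL). (i) *If $\alpha\ge3/4$, then*

$$\sup_{H(\alpha,Q)}E_f\{(\hat F(\hat J)-F)^2\}\asymp R(\alpha).\tag{3.3}$$

(ii) *If $1/2<\alpha<3/4$, then*

$$\sup_{H(\alpha,Q)\setminus\mathscr R}E_f\{(\hat F(\hat J)-F)^2\}\asymp R(\alpha),\tag{3.4}$$

$$\sup_{H(\alpha,Q)\cap\mathscr R}E_f\{(\hat F(\hat J)-F)^2\}\asymp R(\alpha)B(\alpha).\tag{3.5}$$

REMARK 3.1. In the notation of EL, $m_k=J_k^*$, $\tau_k^2=3\ln(n)R^*(\beta_k)$ and $\kappa=k(\alpha)$. The lowest window is $J(3/4)=n$. Since $C_0$ is arbitrary, nothing is lost by writing $R(\alpha)$ in (3.2) for the equivalent quantity $R(\beta_\kappa)$.

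EL define $k^*$ in two ways: as the first index with $J_k^*\ge n$ before the theorem, and as the last index with $J_k^*\le n$ in its proof. We follow the proof. Under the other definition the coefficients with $n<j\le m_{k^*}$ enter no test and are dropped when $\hat k=k^*$, so that their contribution to the bias is not controlled.

**4. Discussion.**

4.1. *Efficiency in the regular case.* Let $b_n\to\infty$ with $b_n=n^{o(1)}$, and put

$$n_0=\lfloor n/b_n\rfloor,\qquad u=\sqrt{b_n/n},\qquad I_0=I(n_0,n),\qquad \hat I_0=\hat F(n)-\hat F(n_0).$$

The estimator (4.13) of EL is $\tilde F=\hat F(n_0)$ if $\hat k=k^*$ and $\hat I_0\le u$, and $\tilde F=\hat F(\hat J)$ otherwise. Its properties are stated there without proof. They follow from the same pathwise bounds as Theorem 3.1.

PROPOSITION 4.1. (i) *If $\alpha>3/4$, then $nE_f\{(\tilde F-F)^2\}=4F(f)+o(1)$ uniformly over $H(\alpha,Q)$.*

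(ii) *Over $H(3/4,Q)$ the risk of $\tilde F$ is at most $Cb_n/n$. It is at most $C/n$ unless $n^{-1/2}<I_0<2u$.*

(iii) *If $1/2<\alpha<3/4$, then $\tilde F$ satisfies* (3.4) *and* (3.5).

4.2. *Size of the exceptional set.* EL measure $\mathscr R$ by a prior, and their calculation takes the following form here. Let $\theta_0=0$ and $\theta_j=j^{-\alpha}\zeta_j$, where the $\zeta_j$ are iid with $|\zeta_j|\le Q$ and $E\zeta_j^2>0$. Put $a=m_{\kappa-t}$ with $t\ge1$. The variance of $I(a,m_\kappa)$ is at most $Ca^{1-4\alpha}$. Its mean is at least $ca^{1-2\alpha}\ge c'2^{t(2\alpha-1)}\tau_\kappa$, which exceeds $3\tau_\kappa$ for a large fixed $t$. By Chebyshev's inequality $\mathscr R$ then has prior probability $O(1/a)=O(1/n)$. Hence the integrated risk of $\hat F(\hat J)$ is $O(R(\alpha))$.

4.3. *Worst-case rates alone.* If one asks only for some estimator with the optimal worst-case behavior, Lemma 5.1 below is sufficient by itself. We use block thresholding, an approach due to Gayraud and Tribouley (1999) and Johnstone (2001). Let $a_k=2^kn_0$, let $q$ be the last index with $a_q\le n^2$, and set

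$$\bar F=\hat F(n_0)+\sum_{k=1}^q\big[\hat F(a_k)-\hat F(a_{k-1})-\tau(a_k)\big]_+.$$

For $I\ge0$ we have the familiar soft-thresholding inequality

$$|(I+z-\tau)_+-I|\le\min(I,2\tau)+(|z|-\tau)_+.$$

It is clear for $|z|\le\tau$, and it extends to all $z$ because the left side is 1-Lipschitz in $z$. Summing over the blocks gives, for every $0\le p\le q$,

$$|\bar F-F-Z(n_0)|\le2\sum_{k=1}^p\tau(a_k)+T(a_p)+qW.$$

Here $W$ is the variable of Lemma 5.1 for the grid $\{a_k\}$, so $\|qW\|=o(n^{-1/2})$. Take $p=0$ if $\alpha\ge3/4$, and $a_p\asymp x_\alpha^*$ otherwise. By (1.2) and (2.2), the risk is $(4F+o(1))/n$ for $\alpha>3/4$, is $O(b_n/n)$ for $\alpha=3/4$, and is $O(R(\alpha)B(\alpha))$ for $\alpha<3/4$.

**5. Proofs.**

PROOF OF THEOREM 2.1. Suppose that a law $\bar P$ has density $\Lambda$ with respect to $P$. For any numbers $g$ and $\bar g$, the triangle and Cauchy–Schwarz inequalities give

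$$|\bar g-g|\le\bar E|\hat G-\bar g|+E\{\Lambda|\hat G-g|\}\le\|\hat G-\bar g\|_{\bar P}+\|\Lambda\|_P\|\hat G-g\|_P.\tag{5.1}$$

Take $P=P_0$, and let $\bar P$ be the law of the data when the $\theta_j$ receive independent fair signs. The likelihood ratios

$$\Lambda_m=\prod_{j\le m}e^{-n\theta_j^2/2}\cosh(n\theta_j\eta_j)$$

form a $P_0$-martingale with

$$E_0\Lambda_m^2=\prod_{j\le m}\cosh(n\theta_j^2)\le\exp\Big\{\frac{n^2}2\sum\theta_j^4\Big\}.$$

Their $L_2$ limit is therefore $\Lambda$ and obeys the same bound. Apply (5.1) with $g=0$ and $\bar g=G(\theta)$. □

The upper bounds rest on two lemmas. The first concerns only the noise, and the second is deterministic.

LEMMA 5.1. *Let $\mathscr G$ be a set of $O(L)$ integers between $n^{1-o(1)}$ and $n^2$, and put*

$$W=\max_{a,m\in\mathscr G,\ a<m}\big(|Z(m)-Z(a)|-0.9\,\tau(m)\big)_+.$$

*Then $\|W\|\le n^{-0.6+o(1)}$.*

PROOF. For a standard normal $\xi$ and $|s|<1/2$ we have $Ee^{v\xi+s\xi^2}=(1-2s)^{-1/2}e^{v^2/(2-4s)}$. This identity and the power series of the logarithm give

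$$\begin{aligned}\ln E_fe^{sn[Z(m)-Z(a)]}&=(m-a)\Big[-s-\tfrac12\ln(1-2s)\Big]+\frac{2s^2nI(a,m)}{1-2s}\\&\le\frac{s^2[m+2nT(a)]}{1-2|s|}.\end{aligned}\tag{5.2}$$

Take $s=\pm\sqrt{L/m}$. Since $s\to0$ and $nT(a)/m\le Cna^{-2\alpha}\to0$, the right side is $(1+o(1))L$. Also $|s|n\ge1$ and $0.9|s|n\tau(m)=0.9\sqrt6\,L>2.2L$. The inequality $y_+^2\le e^y$ now yields

$$E_f\big(|Z(m)-Z(a)|-0.9\,\tau(m)\big)_+^2\le n^{-2.2}E_fe^{|s|n|Z(m)-Z(a)|}\le n^{-1.2+o(1)}.$$

Sum over the $O(L^2)$ pairs. □

From now on $\mathscr G=\{m_k,w_k:\ k^*\le k\le N\}$. We have $d^\rho\ge2$, $J_k^{1-\rho}\le n^{2(1-\rho)}=L$ and $m_{k^*+1}>n$. Hence both $m_k$ and $w_k$ at least double at each step, and

$$n/(2d)\le m_k\le w_k\le J_k\le 2Lm_k.\tag{5.3}$$

For a nonrandom index $p\in\{k^*,\dots,N\}$ put

$$M=\max\{|Z(m)|:\ m\in\mathscr G,\ m\le w_p\}.$$

By (1.2), $\|Z(m)\|^2\le Cm/n^2$ on $\mathscr G$. Bounding the maximum of the squares by their sum, we obtain two geometric series, so that

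$$\|M\|^2\le Cw_p/n^2.\tag{5.4}$$

LEMMA 5.2. *If $T(m_p)\le\tau_p/20$, then for every outcome*

$$I(m_{\hat k},m_l)\le\tau_l+2M\qquad\text{whenever }\hat k\le l\le p,\tag{5.5}$$

$$T(\hat J)\le2\tau_p+2M,\tag{5.6}$$

$$|Z(\hat J)|\le M+27\sqrt L\,W.\tag{5.7}$$

PROOF. Inequality (5.5) holds because $\hat k$ is accepted. If $\hat k\le p$, then $|Z(\hat J)|\le M$, and (5.6) follows from $T(\hat J)\le I(m_{\hat k},m_p)+T(m_p)$.

If $\hat k>p$, then $T(\hat J)\le T(m_p)$, which gives (5.6). Moreover, $\hat k-1$ is not accepted, so for some $l\ge\hat k$,

$$\tau_l<|\hat F(m_l)-\hat F(m_{\hat k-1})|\le T(m_p)+0.9\,\tau_l+W\le0.95\,\tau_l+W.$$

Together with (5.3) this shows that

$$\tau_{\hat k}\le20W,\qquad |Z(\hat J)-Z(n)|\le0.9\sqrt{2L}\,\tau_{\hat k}+W\le27\sqrt L\,W.\tag{5.8}$$

Since $|Z(n)|\le M$, we obtain (5.7). □

PROOF OF THEOREM 3.1. Write $R=R(\alpha)$ and $B=B(\alpha)$.

*Choice of $p$.* In the regular case take $p=k^*$. Then $T(m_p)\le Cn^{-1/2}=o(\tau_p)$ and $w_p/n^2=R$.

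In the irregular case $x_\alpha=n^\gamma$ with $1<\gamma<2$, whereas $J_{k^*}\le2Ln$ and $J_N=n^{2-o(1)}$. So any index $k$ at a bounded distance from $\kappa$ lies in $(k^*,N)$ and has $w_k\asymp x_\alpha$ and $m_k\asymp x_\alpha^*$. For such $k$, (1.2) and (2.2) give

$$w_k/n^2\asymp R,\qquad T(w_k)\le C\sqrt R,\qquad T(m_k)\le C\tau_k\asymp\sqrt{RB}.\tag{5.9}$$

Since $\tau_{\kappa+h}\ge2^{h/2}\tau_\kappa$, we may take $p=\kappa+h$ with $h$ a constant so large that $T(m_p)\le T(m_\kappa)\le\tau_p/20$.

*Upper bounds.* In both cases Lemma 5.2 applies and $\|M\|\le C\sqrt R$ by (5.4). By (5.7) and Lemma 5.1,

$$\|\hat F(\hat J)-F\|\le C\sqrt R+\|T(\hat J)\|.$$

In the regular case $T(\hat J)\le T(n)\le C\sqrt R$, which gives the upper bound in (3.3). In the irregular case (5.6) gives $\|T(\hat J)\|\le C\sqrt{RB}$ and hence the upper bound in (3.5).

For (3.4) it is enough to show that $T(\hat J)\le C(\sqrt R+M)$ when $f\notin\mathscr R$. If the first condition in (3.2) fails, then $T(\hat J)\le I(n,J_\kappa)+T(J_\kappa)\le C\sqrt R$. If $\hat k>\kappa-t$, then $T(\hat J)\le T(w_{\kappa-t})\le C\sqrt R$. In the remaining case the second condition in (3.2) fails and $\hat k\le\kappa-t$. Then (5.5) gives

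$$\sqrt{4/3}\;\tau_\kappa<I(m_{\hat k},m_\kappa)\le\tau_\kappa+2M.$$

Thus $\tau_p\le C\tau_\kappa\le CM$, and (5.6) becomes $T(\hat J)\le CM$.

*Lower bounds.* For (3.3), apply (5.1) to the constant functions $Q/2$ and $Q/2+n^{-1/2}$. Their values of $F$ differ by at least $Qn^{-1/2}$, and $\|\Lambda\|^2=e$.

For (3.4), choose $c<Q$ with $4c^4<C_0$. Then $0$ and all points of $\mathscr K(c,x_\alpha)$ violate the first condition in (3.2), and (2.3) gives the bound.

For (3.5), note that $n=o(x_\alpha^*)$ and $x_\alpha^*=o(J_\kappa)$. On $\mathscr K(c,x_\alpha^*)$ both $I(n,J_\kappa)$ and $F$ therefore equal $(1+o(1))c^2\sqrt{RB}$. Since $B\to\infty$ and $\tau_\kappa\asymp\sqrt{RB}$, this set lies in $\mathscr R$ when $c$ is small. The risk at $0$ is $O(1/n)$ by (3.3), so Corollary 2.1 applies. □

PROOF OF PROPOSITION 4.1. Let $D=\hat I_0-I_0=Z(n)-Z(n_0)$. By (5.2) with $s=\pm n^{-1/2}$ we have $E_fe^{\sqrt n|D|}\le C$, and so $E_fD^4\le Cn^{-2}$.

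The difference $\Delta=\hat F(\hat J)-\tilde F$ is either $0$ or $\hat I_0$. In the second case $-|D|\le\hat I_0\le u$. Hence $|\Delta|\le\min(I_0,u)+|D|$. If $I_0\ge2u$, then $|\Delta|\le|D|$, because $\hat I_0\le u$ forces $|D|\ge u$. These bounds and Theorem 3.1 give (ii) and the upper bounds in (iii), since $u^2=o(R(\alpha))$ for $\alpha<3/4$. The lower bounds in (3.4) and (3.5) used no property of the estimator except a risk $O(1/n)$ at $0$, so they also hold for $\tilde F$.

Now let $\alpha>3/4$ and $p=k^*$. If $\tilde F\ne\hat F(n_0)$, then

$$\tilde F-\hat F(n_0)=\hat I_0+[\hat F(\hat J)-\hat F(n)],$$

and either $\hat k=k^*$ and $\hat I_0>u$, or $\hat k>k^*$. In the first case the bracket vanishes and $|\hat I_0|\le\hat I_0^2/u$. In the second, (5.8) bounds the bracket by $T(n)+27\sqrt L\,W$ and gives $u\le\sqrt{b_n}\,\tau_{\hat k}\le20\sqrt{b_n}\,W$, while $|\hat I_0|\le\hat I_0^2/u+u$. For every outcome, therefore,

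$$|\tilde F-\hat F(n_0)|\le\hat I_0^2/u+T(n)+(20\sqrt{b_n}+27\sqrt L)\,W.$$

Since $I_0\le T(n_0)=o(n^{-1/2})$, we have $\|\hat I_0^2/u\|\le C(nb_n)^{-1/2}$. With Lemma 5.1 this shows that $\|\tilde F-F-Z(n_0)\|=o(n^{-1/2})$. Finally, $n\|Z(n_0)\|^2=4F+o(1)$ by (1.2), which proves (i). □
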